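# On the Exponential Cost of Non-Convex Optimization When Half of the Gradients Are Corrupted

Claude

*Autonomous unpublished manuscript*

***Abstract*— Normalized gradient methods find stationary points of smooth non-convex functions at the noiseless rate when each gradient is arbitrarily corrupted with a fixed probability below $1/2$. They guarantee that some iterate is nearly stationary. The usual symmetry argument does not exclude such a guarantee at higher corruption levels, because an algorithm can visit several candidates. We prove that the query complexity nevertheless jumps at probability exactly $1/2$, from $\mathcal O(\epsilon^{-2})$ to $\exp(\Omega(\epsilon^{-1/2}/\log(1/\epsilon)))$. This follows from a stronger statement. If every query returns the exact gradients of two fixed smooth functions, without saying which is which, then visiting an $\epsilon$-stationary point of either function takes exponentially many queries. The bound holds for all randomized algorithms, in polynomial dimension, even when both functions are gradient dominated.**

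## I. INTRODUCTION

Gradients that pass through unreliable machines or links may be replaced by arbitrary vectors. Turan, Uribe, Wai, and Alizadeh [1] model this by corrupting each partial gradient with some probability. When all of these probabilities are below $1/2$, they show that a normalized block coordinate method visits an $\epsilon$-stationary point within $\mathcal O(\epsilon^{-2})$ iterations.

We ask whether any algorithm can pass this threshold. Returning a *single* correct point is impossible at probability $1/2$, since the adversary can imitate a second objective. However, the guarantee in [1] concerns the best iterate. If the replies come from two quadratics with the same Hessian, an algorithm can follow each stream of gradients by continuity and visit both minimizers. In robust statistics, allowing a short list of answers removes the barrier at $1/2$ altogether [5], [6]. It is natural to expect the same in optimization.

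We show that this expectation is false. Our contributions are as follows:

- Given the unlabeled pair $\{\nabla f^+(x),\nabla f^-(x)\}$ at every query, any algorithm needs exponentially many queries to visit an $\epsilon$-stationary point of *either* function. Such a point is recognizable once visited, so the obstacle is the cost of the search.
- Consequently, $1/2$ is the exact limit of polynomial complexity in the model of [1], and one block at that level causes the breakdown. The factor $(1-2p)^{-2}$ in the iteration count of [1] is also necessary, until it becomes exponentially large.
- The hard functions are gradient dominated, so they have neither saddle points nor spurious local minima.

**Related work:** Our result is connected to (1) optimization under corruption, (2) list decoding, and (3) oracle lower bounds.

1) *Optimization under corruption:* The random corruption model was studied for convex problems in [2] and for non-convex problems in [1]. Byzantine-tolerant methods such as [3], [4] assume an honest majority. Methods based on probabilistic oracles [9]–[11] allow arbitrary gradient errors with constant probability, and use function values to test their steps.

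2) *List decoding:* Closest to our question is the work of Diakonikolas, Karmalkar, Park, and Tzamos [7]. They find a short list containing a nearly stationary point for any constant fraction of uncorrupted gradients, provided that the additive corruption is independent of the query point. They observe that following every candidate gradient would create exponentially many paths, and they use independence to avoid this. We show that an exponential cost is unavoidable once the corruption may be a Lipschitz function of the query point. The list-decodable method of [8] relies on validation losses.

3) *Oracle lower bounds:* The noiseless complexity is $\Theta(\epsilon^{-2})$ [12]. We know of no published superpolynomial lower bound for the problem considered here. Hiding random directions is a standard technique [12], and discrete searches are embedded into continuous problems without spurious solutions in [13], [14]. Solving a subproblem to unlock information about its parent is reminiscent of recursive Fourier sampling [15]. The exponentially long paths of [13] cannot be used directly, since each of our functions is minimized by a short run of gradient descent.

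**Paper Organization:** Section II defines the model, and Section III states the results. Section IV constructs the hard functions and proves the main theorem. The remaining proofs are in the Appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean and logarithms are natural. In the proofs, $\mathcal O(\cdot)$ hides absolute constants only.

## II. PROBLEM SETUP

Let $\mathcal F(L,\Delta)$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. We write

$$\Gamma=L\Delta/\epsilon^2 .$$

As in [1], the variables are divided into $q$ blocks of dimensions $d_1,\dots,d_q$. A query $(x,i)$ returns

$$h=\begin{cases}\nabla_i f(x)&\text{with probability }1-p_i,\\ \text{a vector chosen by the adversary}&\text{with probability }p_i,\end{cases}\tag{1}$$

and the corruption events are independent.

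An algorithm may be randomized and adaptive, and may use unlimited computation. It *succeeds* if at least one of its $T$ query points is $\epsilon$-stationary. It need not know which one. This covers algorithms that output a list, since listed points can be counted as queries. For $q=1$ and $p_1=p<1/2$, Theorem 1 of [1] and Markov's inequality give success probability at least $1/2$ with

$$T=\lceil 8\Gamma/(1-2p)^2\rceil .\tag{2}$$

We also use the *pair oracle* of two functions $f^+$ and $f^-$. At $x$, it returns the unordered pair

$$\{\nabla f^+(x),\nabla f^-(x)\}.\tag{3}$$

With labels, gradient descent would solve both problems in $\mathcal O(\Gamma)$ queries. Without labels, it still finds an $\epsilon$-stationary point of $f^++f^-$ at that cost.

## III. BREAKDOWN AT CORRUPTION PROBABILITY ONE HALF

Our main result is that removing the labels is exponentially costly.

**Theorem 1.** *There are absolute constants $c,\Gamma_0>0$ with the following property. Let $\Gamma\ge\Gamma_0$, $d\ge\sqrt\Gamma$, and*

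$$M=c\,\Gamma^{1/4}/\log\Gamma .$$

*There is a distribution over pairs $f^+,f^-\in\mathcal F(L,\Delta)$ such that every algorithm making $T$ queries to (3) satisfies*

$$\mathbb P\big(\text{some query is $\epsilon$-stationary for $f^+$ or for $f^-$}\big)\le Te^{-M}.\tag{4}$$

The proof is in Section IV. The consequences for model (1) are proved in Appendix B.

**Corollary 1.** *Let $\Gamma\ge\Gamma_0$, and suppose that block $i$ has dimension $d_i\ge\sqrt\Gamma$. In the worst case over $f\in\mathcal F(L,\Delta)$ and the adversary, the following statements hold even if all other blocks are uncorrupted.*

1. *If $p_i\ge1/2$, the success probability is at most $Te^{-M}$.*
2. *If $p_i\ge1/2$ and the algorithm may demand the true gradient at $n$ of its $T$ queries, the success probability is at most $2^nTe^{-M}$.*
3. *If $p_i<1/2$, success probability $1/2$ requires*
$$T\ge\min\Big\{\frac{M}{8(1-2p_i)^2},\ e^{M/2}\Big\}.$$

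The adversary in Corollary 1 has no memory. Its false replies are exact gradients of a second fixed objective.

For $q=1$ and any fixed $p<1$, $\exp(\mathcal O(\Gamma))$ queries suffice: restart gradient descent until one run of $\lfloor2\Gamma\rfloor+1$ queries is likely to have been entirely uncorrupted. Together with (2) and [12], this shows that the dimension-free complexity for fixed $p$ is

$$\Theta(\Gamma)\ \text{ if }p<1/2,\qquad \exp\big(\Gamma^{\Theta(1)}\big)\ \text{ if }1/2\le p<1 .$$

Faster rates are obtained in [1] under a form of gradient domination. The standard Polyak–Łojasiewicz form of this condition [16] does not prevent the breakdown.

**Theorem 2.** *The functions in Theorem 1 can be chosen to satisfy*

$$\|\nabla f^\pm(x)\|^2\ge2\mu\big(f^\pm(x)-\min f^\pm\big)\quad\text{for all }x,$$

*with $L/\mu\le\Gamma^2$.*

The proof is in Appendix C. Thus the cost is also exponential in a power of the condition number, on functions for which gradient descent with labels converges linearly.

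## IV. CONSTRUCTION AND PROOF OF THEOREM 1

The functions encode a ternary tree. At each level, one coordinate selects the left well, the right well, or the ridge between them. A secret bit determines which well is low for $f^+$, and the other well is low for $f^-$. Once a choice is completed, its bit affects only an additive constant, which gradients do not reveal. While a choice is in progress, flipping its bit exchanges the two gradients.

The main difficulty is to ensure that wrong choices never end at a stationary point. At a wrong leaf, the descent direction will point to a secret key. The key opens a descending passage that repairs only the *last* wrong choice. We will show that this information is too weak for an efficient search.

### A. The hard functions

*Profiles.* Let $\varphi(t)=0$ for $t\le0$, $\varphi(t)=1$ for $t\ge1/4$, and

$$\varphi(t)=\Big(1+\exp\Big(\frac1t-\frac1{1/4-t}\Big)\Big)^{-1}$$

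in between. This function is $C^\infty$, and $\varphi'>0$ on $(0,1/4)$. Fix a nondecreasing $C^\infty$ function $S$ with $S(t)=t$ for $t\le100$ and $S(t)=101$ for $t\ge102$. With $\lambda_1=\varphi((z+3)/8)$ and $\lambda_2=\varphi((z-1)/8)$, define

$$\begin{aligned}U(z)&=S((z-4)^2),\\ P(z)&=(1-\lambda_1)(200+U(-z))+(\lambda_1-\lambda_2)(220-z^2)+\lambda_2U(z),\\ N(z)&=P(z)-U(z).\end{aligned}$$

The profile $U$ has one well, at $4$. The profile $P$ also has a higher well at $-4$ and a ridge at $0$. Differentiating gives $P'\ge2$ on $[-3,-1]$ and $P'\le-2$ on $[1,3]$. With $K=301$, we obtain the following properties.

- **(P1)** Within distance $1$ of $\pm4$, $P$ is a constant plus $(z\mp4)^2$. On $[-1,1]$, it is a constant minus $z^2$.
- **(P2)** $N=0$ on $[3,\infty)$, $N\ge1$ on $(-\infty,1]$, and $0\le N\le KU$ everywhere.
- **(P3)** If $|z|\le6$ and $z$ is at distance at least $1/2$ from $\{-4,0,4\}$, then $|U'|,|P'|\ge1$. The two derivatives have the same sign on $[1,6]$, and $zU',zP'\ge0$ for $|z|\ge5$.

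*Tree and secrets.* Let $m\ge2$ be even. A node of depth $j\le m$ is a string $v=(v_0,\dots,v_{j-1})\in\{-1,0,1\}^j$. Nodes of depth $m$ are leaves, and the others are inner nodes. Each inner node has a bit $\sigma_v\in\{\pm1\}$ and two keys $k_v^+,k_v^-\in\{\pm m^{-1/2}\}^m$. All bits and keys are independent and uniform.

For a sign $s$, the *$s$-child* of $v$ is obtained by appending the digit $s\sigma_v$. The *$s$-path* from $v$ starts at $v$ and follows $s$-children to a leaf.

*Gates.* Write $x=(y_0,\dots,y_{m-1},r_0,\dots,r_{m-1})$, with $y_j\in\mathbb R$ and $r_j\in\mathbb R^m$. For $1\le n\le3m+1$, let

$$g_n(\xi)=\varphi\big(2m(1-|\xi|)-(n-1)/4\big).$$

This function is nonincreasing in $|\xi|$. It equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Wherever $g_{n+1}>0$, we have $g_n=1$ in a neighborhood. For a node $v$ of depth $j$, put $\xi_i=y_i-4v_i$ and

$$A_v=\prod_{i<j}g_{3j+1}(\xi_i).$$

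For an inner node, also put

$$B_v=\prod_{i<j,\ v_i\ne0}g_{3j+2}(\xi_i)\prod_{i<j,\ v_i=0}g_{3j+3}(\xi_i),\qquad C_v=\prod_{i<j}g_{3j+3}(\xi_i).$$

Empty products equal $1$. The gates do not depend on the secrets, and $0\le C_v\le B_v\le A_v\le1$.

*The functions.* Fix a sign $s$. For an inner node $v$ of depth $j$, let

$$z_v=s\sigma_vy_j,\qquad V_v=U(z_v),\qquad R_v=S(\|r_j-k_v^s\|^2).$$

For a leaf $\ell$, let $V_\ell=R_u$, where $u$ is the deepest ancestor at which the path to $\ell$ does not take the $s$-child. If there is no such ancestor, let $V_\ell=0$. Finally, set

$$Y_v=R_v+\sum_{w\text{ strictly below }v}A_wV_w,\qquad \Psi=\sum_{j<m}\big[(|y_j|-5)_+^2+(\|r_j\|-5)_+^2\big],$$

and

$$f^s=\sum_vA_vV_v+\sum_{v\text{ inner}}\big[K(B_v-C_v)V_v+C_vN(z_v)\varphi(Y_v)\big]+\Psi .\tag{5}$$

The gates introduce each level in stages. Gate $A$ adds a single well, gate $B$ steepens it, and gate $C$ lowers it to the double-well profile. The factor $\varphi(Y_v)$ removes the extra well and the ridge when $r_j$ equals the key and all deeper choices are correct.

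### B. Local form

Fix $x$ and $s$. The nodes with $A_v(x)>0$ form a path $v^0,\dots,v^J$ from the root, and this path does not depend on the secrets. For $i<J$, all gates of $v^i$ equal $1$ near $x$. The gates of nodes off the path vanish at $x$ together with all their derivatives.

We abbreviate the subscript $v^i$ to $i$, put $\xi_i=y_i-4v^J_i$ for $i<J$, and write $A,B,C,V$ for the quantities at $v^J$. The notation $F\doteq G$ means that $F-G$ and all its derivatives vanish at $x$.

Call $i<J$ an *error* if $v^{i+1}$ is not the $s$-child of $v^i$. At an error, $U(z_i)\ge9$ and $N(z_i)\ge1$. At any other $i<J$, we have $U(z_i)=P(z_i)=\xi_i^2$ near $x$. Let $b$ be the last error, if there is one. Every earlier error has $Y_i\ge9$, and hence $\varphi(Y_i)\doteq1$. Therefore

$$f^s\doteq\sum_{i<J}P(z_i)-E+H+\Psi,\tag{6}$$

where

$$E=N(z_b)(1-\varphi(Y)),\qquad Y=R_b+\sum_{b<i<J}\xi_i^2+AV,\tag{7}$$

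$$H=\begin{cases}AV+K(B-C)V+CN(z_J)\varphi(R_J),&J<m,\\ AV,&J=m.\end{cases}\tag{8}$$

If there is no error, then $E=0$ and statements about $b$ are to be omitted. If $J=m$ and there is an error, then $V=R_b$.

**Lemma 1.** *Each $f^s$ is nonnegative and has an $\mathcal O(m^2)$-Lipschitz gradient. Both $f^s-\Psi$ and $\|\nabla(f^s-\Psi)\|$ are $\mathcal O(m)$. At the point $x^\circ$ with $y_0=2$ and all other coordinates zero, $f^s(x^\circ)\le301$.*

The proof is in Appendix A.

### C. There are no spurious stationary points

**Lemma 2.** *There is an absolute constant $\delta>0$ such that the following holds with $\epsilon_0=\delta/(m\log^2m)$. If $\|\nabla f^s(x)\|\le\epsilon_0$, then $J=m$, there is no error, and $|\xi_i|<1/2$ for all $i<m$.*

*Proof:* Write $f=f^s$. We use $o(1)$ for quantities that tend to zero as $\delta\to0$, uniformly in $m$, $x$, and the secrets. Since $t\varphi'(t)$ is continuous and positive on $(0,1/4)$,

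$$t\varphi'(t)=o(1)\quad\Longrightarrow\quad\min\{\varphi(t),1-\varphi(t)\}=o(1).\tag{9}$$

Let $\omega(\alpha)=\alpha\log^2(e^2/\alpha)$, with $\omega(0)=0$. This function is increasing on $[0,1]$, and $\beta\omega(\alpha)\le\omega(\alpha\beta)$ for $\alpha,\beta\in[0,1]$. On $(0,1/4)$ we have

$$\varphi'=\varphi(1-\varphi)\big(t^{-2}+(1/4-t)^{-2}\big).$$

For $t\le1/8$, we have $1/t\le8+\log(1/\varphi)$. For $t\ge1/8$, $\varphi\ge1/2$ and $\varphi'$ is bounded. Hence $\varphi'=\mathcal O(\omega(\varphi))$, and so

$$|\partial_{y_i}A|,\ |\partial_{y_i}B|,\ |\partial_{y_i}C|=\mathcal O(m\,\omega(A)).\tag{10}$$

*Step 1: the key coordinates.* Take $i=b$, or take $i=J$ if $J<m$. Expression (6) is nondecreasing in $R_i$, and

$$\langle\nabla_{r_i}\Psi,\ r_i-k_i^s\rangle\ge2(\|r_i\|-5)_+(\|r_i\|-1)\ge0 .$$

If $\|r_i\|\ge6$, these facts give $\|\nabla f\|\ge1$. Thus $\|r_i-k_i^s\|<7$ and $R_i=\|r_i-k_i^s\|^2$. Differentiating along $r_i-k_i^s$ and dropping nonnegative terms gives

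$$R_b\varphi'(Y)\le4\epsilon_0,\tag{11}$$

$$AV\le4\epsilon_0\quad\text{if }J=m,\tag{12}$$

$$CN(z_J)R_J\varphi'(R_J)\le4\epsilon_0\quad\text{if }J<m.\tag{13}$$

For $J<m$, the derivative $\partial_{z_J}(f-\Psi)$ is a nonnegative combination of $U'(z_J)$ and $P'(z_J)$, because $A\ge C$. Property (P3) and the penalty $\Psi$ then force $|z_J|<6$.

*Step 2: $|\xi_i|<1/2$ for all $i<J$.* We distinguish two cases.

*Case I: $J<m$, $C>0$, and $V\ge1/4$.* Here $A\doteq1$, so $Y\ge1/4$ and $E\doteq0$. Near $x$, the gate $B$ depends only on the ridge coordinates, those with $v_i^J=0$. Moreover, $C=BW$, where $W$ is the product of $g_{3J+3}(\xi_i)$ over the remaining coordinates $i<J$, which we call well coordinates. Thus

$$H\doteq V+B\big[K(1-W)V+WN(z_J)\varphi(R_J)\big].$$

By (P2), this is nondecreasing in $B$ and nonincreasing in $W$. Using (P1), we get $\xi_i\partial_{y_i}f\ge2\xi_i^2$ at a well coordinate and $\xi_i\partial_{y_i}f\le-2\xi_i^2$ at a ridge coordinate. Hence $|\xi_i|\le\epsilon_0/2$ for all $i<J$.

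*Case II: all other situations.* We first show that $AV\le5\epsilon_0$. For $J=m$, this follows from (12). For $J<m$, either $C=0$ or $V<1/4$, so the last term of $H$ vanishes with all its derivatives. Consequently

$$10\epsilon_0\ge(z_J-4)\,\partial_{z_J}f\ge2AV.$$

By (10), the terms of $\partial_{z_i}f$, $i<J$, that contain a derivative of a gate are

$$\mathcal O(mV\omega(A))=\mathcal O\big(m\,\omega(AV/101)\big)=\mathcal O(m\,\omega(\epsilon_0))=o(1).$$

It follows from (6) that, for some $\theta_i\ge0$,

$$\partial_{z_i}f=(1+\theta_i)P'(z_i)+o(1)\qquad(i<J,\ i\ne b),\tag{14}$$

$$\partial_{z_b}f=(1-\varphi(Y))U'(z_b)+\varphi(Y)P'(z_b)+o(1).\tag{15}$$

Since $|P'(z_i)|=2|\xi_i|$, (14) gives $|\xi_i|<1/2$ for $i\ne b$. The gates are then locally constant in these coordinates. The error term in (14) therefore vanishes, and $|\xi_i|\le\epsilon_0/2$.

Now (7) gives $Y=R_b+o(1)$. By (11) and (9), $\varphi(Y)$ is within $o(1)$ of $0$ or $1$. The first possibility contradicts (15), because $|U'(z_b)|\ge6$. Thus

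$$Y=R_b+o(1),\qquad\varphi(Y)=1-o(1),\tag{16}$$

and (15) gives $|\xi_b|=o(1)$. This completes Step 2.

*Step 3: conclusion.* All gates of $v^J$ now equal $1$ near $x$.

Suppose that $J<m$. No child of $v^J$ has a positive gate, so $z_J$ is at distance more than $1/2$ from $\{-4,0,4\}$. Hence $V\ge1/4$, $E\doteq0$, and

$$\partial_{z_J}f=(1-\varphi(R_J))U'(z_J)+\varphi(R_J)P'(z_J)+\partial_{z_J}\Psi.$$

If $z_J\ge1$ or $z_J\le-5$, the three terms do not cancel, and the magnitude is at least $1$ by (P3). Otherwise the last term is zero and $N(z_J)\ge1$. Then (13) and (9) put $\varphi(R_J)$ within $o(1)$ of $0$ or $1$, so the magnitude is at least $1-o(1)$. Both conclusions contradict $\|\nabla f\|\le\epsilon_0$.

Therefore $J=m$. If there were an error, (12) would give $R_b=o(1)$, which contradicts (16). ∎

### D. What the oracle reveals

We compare the oracle with a game in which a player probes leaves. Algorithm 1 specifies which secrets a probe exposes. Exposures and marks are permanent, and the marks are used only in the analysis.

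---

**Algorithm 1** Probe of a leaf $\ell$

For $s=+$ and then $s=-$, start with $v=\ell$ and proceed as follows.

1. Mark $(v,s)$. If $v$ is the root, the player *wins*; stop for this sign.
2. Expose the bit of the parent $u$ of $v$. If $v$ is the $s$-child of $u$, set $v\leftarrow u$ and return to line 1.
3. Otherwise, expose $k_u^s$. Follow the $s$-paths from the two children of $u$ other than its $s$-child. Expose all bits on these paths, and mark $(w,s)$ for every node $w$ on them. Stop for this sign.

---

The procedure uses only the secrets that it exposes. Hence, given the exposed information, the other secrets remain independent and uniform.

For a query $x$, call a key $k_{v^i}^s$ on its path *near* if $\|r_i-k_{v^i}^s\|\le1/2$.

**Lemma 3.** *Suppose that all near keys of a query $x$ are exposed and, if $J=m$, that $v^m$ has been probed. Then the pair (3) can be computed from $x$ and the exposed information.*

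*Proof:* The path, the gates, and $\Psi$ do not depend on the secrets. By (P1), neither do the derivatives of $\sum_{i<J}P(z_i)$ with respect to $x$. It remains to treat $E$ and $H$.

To compute $E$ for sign $s$, look for an index $i<J$ such that $k_{v^i}^s$ is exposed and $v^J$ lies on one of the two $s$-paths exposed with that key. If such an index exists, it is the last error, and every quantity in (7) is known. In particular, the bit of $v^J$ is exposed when $J<m$. If no such index exists, then either there is no error or the key at the last error is unexposed. In the latter case that key is not near, so $Y\ge R_b>1/4$. In both cases $E\doteq0$.

If $J=m$, the probe identifies the last error, if any, for each sign and exposes its key. Hence $H$ is known for each sign. If $J<m$ and the bit of $v^J$ is exposed, then $H$ is again known, since $\varphi(R_J)\doteq1$ unless the relevant key is exposed.

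Finally, suppose that $J<m$ and the bit of $v^J$ is unexposed. Both keys of $v^J$ are then unexposed, and for both signs $E\doteq0$ and $\varphi(R_J)\doteq1$. Thus $\nabla f^s(x)=G(x,s\sigma_{v^J})$ for a function $G$ that does not depend on the secrets. The reply is the known pair $\{G(x,1),G(x,-1)\}$. ∎

**Lemma 4.** *A player who makes at most $T$ probes wins with probability at most $2T(2/3)^{m/2}$.*

*Proof:* Call $(v,s)$ *earned* if it is first marked in line 1. Call it *wasted* if it is earned and $v$ has a parent whose $s$-child is not $v$. Let $Z_h$ and $W_h$ be the expected numbers of earned and wasted pairs at height $h$, where leaves have height $0$. Then $Z_0\le2T$, and the winning probability is at most $Z_m$.

Suppose that $(u,s)$ is earned at an inner node, and let $w$ be the $s$-child of $u$. The pair $(w,s)$ was marked before $(u,s)$. An $s$-path in line 3 cannot start at $w$, so if it contains $w$, it also contains $u$. Hence $(w,s)$ is earned, and it is not wasted. This proves

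$$Z_{h+1}\le Z_h-W_h.\tag{17}$$

Now let $u$ have height $h+2$. Distinct earned pairs $(u,s)$ give distinct nodes $w$. The bit of $w$ was exposed before $(u,s)$ was marked. We classify its first exposure.

- *It occurred in line 2, coming from a pair $(v,s')$.* This pair had just been earned, since any earlier marking of $v$ would have exposed the bit of $w$. The bit is uniform at this moment, so the pair is wasted with conditional probability at least $1/2$. The expected number of all nodes of height $h+1$ first exposed in this way is therefore at most $2W_h$.
- *It occurred in line 3, on an $s'$-path starting at $w$.* This was the first execution of line 3 for $u$ and $s'$, because repetitions expose nothing new. It was triggered by a pair $(v,s')$, where $v$ is a sibling of $w$ and is not the $s'$-child of $u$. Any earlier marking of that pair would have entailed an earlier execution, so the pair is wasted. Each wasted pair accounts for at most one such $w$. The expected number is at most $W_{h+1}$.
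- *It occurred in line 3, on a path passing from $u$ to $w$.* Such a path has sign $s$ and marks $(u,s)$. This is impossible, since $(u,s)$ is earned later.

Combining these bounds with (17) yields

$$Z_{h+2}\le2(W_h+W_{h+1})\le2(Z_h-Z_{h+2}).$$

Thus $Z_{h+2}\le\frac23Z_h$, and the claim follows. ∎

### E. Proof of Theorem 1

Run the algorithm against the following simulator. At each query with $J=m$, the simulator first probes $v^m$. It answers every query by the rule of Lemma 3, acting as if no unexposed key were near.

For a unit vector $k$, the inequality $\|r-k\|\le1/2$ implies $\langle r/\|r\|,k\rangle\ge\sqrt3/2$. By Hoeffding's inequality, a key that is unexposed when a query is chosen is near with conditional probability at most $e^{-3m/8}$. Each path carries at most $2m$ keys. Hence, outside an event of probability $2mTe^{-3m/8}$, the simulated and real runs coincide.

By Lemma 2, an $\epsilon_0$-stationary query for either function causes a winning probe. By Lemma 4, the probability of such a query in the real run is at most

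$$2T(2/3)^{m/2}+2mTe^{-3m/8}\le7Te^{-m/5}.\tag{18}$$

It remains to rescale. Let $L_0=\mathcal O(m^2)$ be the smoothness constant in Lemma 1, and replace $f^s$ by

$$x\mapsto\alpha f^s(x^\circ+x/\beta),\qquad\beta=\frac{L_0\epsilon}{L\epsilon_0},\quad\alpha=\frac{\beta\epsilon}{\epsilon_0}.$$

The new function has an $L$-Lipschitz gradient, and its $\epsilon$-stationary points correspond to the $\epsilon_0$-stationary points of $f^s$. It belongs to $\mathcal F(L,\Delta)$ whenever $301L_0/\epsilon_0^2\le\Gamma$. The left side is $\mathcal O(m^4\log^4m)$, so we may take an even $m=\Theta(\Gamma^{1/4}/\log\Gamma)$. For large $\Gamma$, the dimension $m(m+1)$ is at most $\sqrt\Gamma$, and we let the functions ignore any additional coordinates. For suitable $c$ and $\Gamma_0$, (18) implies (4). ∎

The proof of Lemma 3 applies to all derivatives of positive order of $f^s-\Psi$. Theorem 1 therefore remains valid if each gradient is accompanied by all higher derivatives that exist at the query point.

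## V. CONCLUSIONS

We have shown that corruption probability $1/2$ is the exact limit of efficient non-convex optimization from gradients, even when only the best iterate is judged. The breakdown persists for a memoryless adversary, for gradient dominated objectives, with higher derivatives, and with $o(M)$ trusted gradients.

Our bounds leave the logarithm of the complexity between $\Gamma^{1/4}/\log\Gamma$ and $\Gamma$, up to constants. Determining its exact order remains open. The lower bound concerns derivative feedback, as in [1], and does not cover oracles that also report function values.

## APPENDIX

### A. Proof of Lemma 1

Every term in (5) is nonnegative. At $x^\circ$ we have $J=0$ and $\Psi=0$, so $f^s(x^\circ)\le\sup P\le301$.

Consider a gate $D=\prod_i\gamma_i(y_i)$. Each factor takes values in $[0,1]$ and satisfies $|\gamma_i''|=\mathcal O(m^2)$. Taylor's inequality for the nonnegative function $1-\gamma_i$ gives $(\gamma_i')^2=\mathcal O(m^2)(1-\gamma_i)$. Hence

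$$\|\nabla D\|^2\le\mathcal O(m^2)\sum_i(1-\gamma_i)\prod_{l\ne i}\gamma_l=\mathcal O(m^2).$$

The last step holds because the sum is the probability of exactly one failure in independent trials with success probabilities $\gamma_i$. The same argument with exactly two failures bounds the squared Frobenius norm of the off-diagonal part of $\nabla^2D$ by $\mathcal O(m^4)$. The diagonal entries are $\mathcal O(m^2)$, so $\|\nabla^2D\|=\mathcal O(m^2)$.

The functions $U,P,N,R_v,\varphi$ and their first two derivatives are bounded by absolute constants. The sums $\sum_{i<J}P(z_i)$ and $\sum_{b<i<J}\xi_i^2$ have values $\mathcal O(m)$, gradients of norm $\mathcal O(\sqrt m)$, and bounded diagonal Hessians. By the chain rule, $E$ and $H$ have values $\mathcal O(1)$, gradients of norm $\mathcal O(m)$, and Hessians of norm $\mathcal O(m^2)$.

Since (6) holds at every point, the claimed bounds follow for the $C^\infty$ function $f^s-\Psi$. Finally, $\Psi$ is the squared distance to a convex set, so its gradient is $2$-Lipschitz. ∎

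### B. Proof of Corollary 1

Place the functions of Theorem 1 in block $i$, and take $f=f^+$. Queries to other blocks return zero. Each bound below holds on average over the random pair, and hence for some pair.

1) On a corrupted query, the adversary returns $\nabla_if^-(x)$ with probability $1/(2p_i)$ and the true partial gradient otherwise. Each reply is then a uniformly random member of the pair (3). It can be simulated with the pair oracle, so (4) applies.

2) Answer each trusted query with a uniformly random member of the pair. With probability at least $2^{-n}$, independently of the instance and the other randomness, all these guesses are correct. Thus $2^{-n}$ times the success probability is at most $Te^{-M}$.

3) Let every corrupted reply be $\nabla_if^-(x)$. Compare the joint law of the instance and the run with its law when the two gradients are equally likely. By the chain rule and the chi-squared bound, the Kullback–Leibler divergence is at most $T(1-2p_i)^2$.

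Suppose that $T\le e^{M/2}$. Success has probability at least $1/2$ under the first law and at most $e^{-M/2}$ under the second. The data processing inequality gives

$$T(1-2p_i)^2\ge M/4-\log2\ge M/8,$$

where the last step holds once $\Gamma_0$ is large enough. ∎

### C. Proof of Theorem 2

We work before rescaling and write $f=f^s$. Its minimum is $0$. It is attained when $y=4\ell$ and $r=0$, where $\ell$ is the leaf on the $s$-path from the root.

By Lemma 1, there is an absolute constant $a\ge1$ such that $f-\Psi\le am$ and $\|\nabla(f-\Psi)\|\le am$. Also, $\|\nabla\Psi\|^2=4\Psi$. There are three cases.

- If $\Psi\ge a^2m^2$, then $\|\nabla f\|\ge\sqrt\Psi$ and $f\le2\Psi$. Hence $\|\nabla f\|^2\ge f/2$.
- If $\Psi<a^2m^2$ and $\|\nabla f\|>\epsilon_0$, then $f\le2a^2m^2$. Hence $\|\nabla f\|^2\ge\epsilon_0^2f/(2a^2m^2)$.
- If $\|\nabla f\|\le\epsilon_0$, then Lemma 2 and (6) give $f\doteq\sum_i\xi_i^2+\Psi$, with $\Psi$ depending locally only on $r$. Hence $\|\nabla f\|^2=4f$.

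The inequality in Theorem 2 therefore holds with a constant $\mu_0=\Omega(\epsilon_0^2/m^2)$. Rescaling preserves the ratio $L_0/\mu_0=\mathcal O(m^6\log^4m)$, which is at most $\Gamma^2$ for large $\Gamma$. ∎
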